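# Is the Implicit Bias of Gradient Descent Stable? A Butterfly Effect in High-dimensional ReLU Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** An overparameterized network can interpolate its training data in many ways, and the *implicit bias* of gradient descent (GD) is the rule by which one interpolator is selected. For shallow ReLU regression on high-dimensional random data, Lai, Wang, Tao and Muthukumar (2026) found this rule explicitly under initializations with prescribed activation patterns. They left open the case of many neurons and realistic initialization. We show that in this case no stable rule can describe the limit, even approximately. Consider $n$ Gaussian inputs in dimension $d\ge n^{11/5}$, any width between $C\log n$ and $e^{n^{1/30}}$, and a Gaussian initialization comparable in norm to the minimum-norm interpolator. Full-batch GD converges linearly to an interpolator. Yet, with high probability, deleting any one training example moves that interpolator by a constant fraction of its norm. The constant does not deteriorate as the step size tends to zero or the dimension tends to infinity. Throughout the regime $d\ge Cn^2$, deleting $\lceil n^{1/6}\rceil$ examples has the same effect. The proof identifies a cascade driven by examples that only just reach the kink of the ReLU.

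## 1 Introduction

When a model has more parameters than training examples, the optimizer decides which zero-loss solution is returned. A theory of this implicit bias aims to replace the algorithm by a simpler object, such as a minimum-norm interpolator, whose statistical properties can then be studied. For linear regression the replacement is exact.

For ReLU regression, Vardi and Shamir (2021) proved that no nontrivial regularizer describes the limit on all data sets. Their examples are specially constructed, so one may still hope for a simple description on typical data. There is evidence for this hope. On orthogonal inputs, gradient flow on a sufficiently wide network from small initialization finds a minimum-norm solution (Boursier et al., 2022). On random inputs with $d\gtrsim n^2$, Lai et al. (2026) showed that, from suitable initializations, the activation pattern freezes after one step and the limit is an explicit projection. This suggests that high dimension makes the implicit bias well behaved. We show that random initialization changes the answer.

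**Our contributions.** We work with the network and algorithm of Lai et al., started from Gaussian weights.

- GD converges linearly to an interpolator whose norm is within a constant factor of the minimum (Theorem 1).
- Deleting a single example changes the limit by a constant multiple of the norm of the initialization (Theorem 2). The two runs separate by an amount independent of $n$ within any fixed fraction of the training time scale.
- The change is visible in the predictions (Theorem 3), and it rules out every stable description of the implicit bias (Corollary 1).

On exactly orthogonal inputs the examples decouple, and the same deletion has relative effect $O(n^{-1/2})$. Our lower bound is uniform as $d\to\infty$, so orthogonal data is a singular limit of nearly orthogonal data.

**Our techniques in a nutshell.** An example that is initially inactive for a neuron can be carried across the kink by its small correlations with other examples. If it barely reaches the kink, a tiny perturbation decides whether it is activated. A discrepancy of relative size $\Delta$ between two runs flips this decision for a fraction of order $\Delta$ of the examples. These examples are nearly orthogonal, so they create a new discrepancy of order $\sqrt\Delta$. Iterating the square root erases the size of the original perturbation. We make this rigorous by revealing the initial pre-activations only when they are crossed, and by controlling the Gram matrix uniformly over all possible activation histories.

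### 1.1 Related Work

The table places our result among the closest work on the squared loss.

| Work | Inputs | Initialization | Conclusion |
|---|---|---|---|
| Vardi and Shamir (2021) | worst case | zero or vanishing | no exact regularizer |
| Boursier et al. (2022) | orthogonal | small, random | minimum norm at very large width |
| Town et al. (2026) | orthogonal | small, random | norm within a constant factor at mild width |
| Dana et al. (2025) | $d\gtrsim n^2$ | random | global convergence |
| Lai et al. (2026) | $d\gtrsim n^2$ | prescribed pattern | explicit projection formula |
| This work | $d\gtrsim n^2$ | random | no stable approximation of the limit |

Our convergence proof follows the idea of Dana et al. and Lai et al. that suitably signed active examples stay active. The primal-dual coordinates are those of Lai et al.

Extreme sensitivity of neural network training is well documented experimentally (Frankle et al., 2020; Kwok et al., 2025), and Shamir et al. (2020) connected irreproducibility to the nonsmoothness of the ReLU. On the theoretical side, Richards and Kuzborskij (2021) proved stability for wide networks with smooth activations. Bassily et al. (2020) constructed nonsmooth convex losses with an additional instability, which disappears in the gradient-flow limit. Kong and Tao (2020) studied chaos caused by large steps. We know of no earlier proof of an order-one effect for full-batch GD on typical data that is uniform in small step sizes.

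Square-root sensitivity at grazing contact is familiar from impact oscillators (Nordmark, 1991), although here the square root comes from adding orthogonal contributions. Separation in finite time from vanishing perturbations goes back to Lorenz (1969). Our exposure of thresholds is in the spirit of Sellke's (1983) construction for epidemics, and our maximal inequality adapts the dyadic argument of Christ and Kiselev (2001).

**Notation.** On $\mathbb R^n$ we use the *normalized* inner product $\langle v,v'\rangle=n^{-1}\sum_i v_iv_i'$ and its norm $\|v\|$. Euclidean and operator norms are written $\|\cdot\|_2$, and the Frobenius norm is $\|\cdot\|_F$. Maxima, absolute values, and positive and negative parts of vectors are coordinatewise. Constants $c,C>0$, including those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on the label bounds below. Throughout, $n$ is sufficiently large in terms of these bounds.

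## 2 Problem Setup

The rows $x_1,\dots,x_n$ of $X\in\mathbb R^{n\times d}$ are independent $\mathcal N(0,I_d)$ vectors.

**Assumption 1 (Labels).** The labels satisfy $0<y_{\min}\le|y_i|\le y_{\max}$. There is a deterministic orthogonal projection $\Pi$ of corank at most $n$ such that $X\Pi$ is independent of $(X(I-\Pi),y)$.

This allows fixed labels, and labels generated by any noisy teacher that depends on at most $n$ directions. All statements are made on the event that each label sign occurs at least $n/4$ times. That is, we bound the probability that this event holds and the conclusion fails.

**ReLU models and empirical risk minimization.** Let $\sigma(z)=\max\{z,0\}$ and
$$h_\Theta(x)=\sum_{k=1}^m s_k\sigma(w_k^\top x),\qquad \Theta=(w_1,\dots,w_m).$$
Half of the fixed signs $s_k$ are $+1$ and half are $-1$. We run GD with step size $\eta$ on $\frac12\sum_i(h_\Theta(x_i)-y_i)^2$, with $\sigma'(0)=0$, and write $\Theta^{(j)}$ for the iterates. For $K\subseteq[n]$, let $\Theta^{(j)}_{-K}$ be the iterates from the same initialization when the examples in $K$ are deleted.

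**Assumption 2 (Dimension, width, initialization and step size).** For a sufficiently large constant $C_0$,
$$d\ge C_0n^2,\qquad C_0\log n\le m\le e^{n^{1/30}}.$$
The $w_k^{(0)}$ are i.i.d. $\mathcal N(0,\omega^2I_d)$, independent of the data, and for some $\rho\in(0,1]$,
$$\omega=\frac{\rho\sqrt n}{md},\qquad 0<\eta\le\frac{\rho}{nmd}.$$

**Minimum-$\ell_2$-norm solution.** Let $\Theta^\star$ minimize $\|\Theta\|_F$ among interpolators. When the eigenvalues of $XX^\top/d$ lie in $[1/2,2]$,
$$\|\Theta^\star\|_F^2\asymp \frac{n}{md}.$$
The lower bound follows from $y_i^2\le m\sum_k(w_k^\top x_i)^2$. For the upper bound, take $w_k=\frac2mX^\top(XX^\top)^{-1}(s_ky)_+$. Consequently $\|\Theta^{(0)}\|_F\asymp\rho\|\Theta^\star\|_F$ with high probability. Constant $\rho$ is thus the feature-learning scale, at which the weights move by an amount comparable to their initial size.

**Gradient descent and primal-dual representation.** Put
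$$\varepsilon=\sqrt{n/d},\qquad \gamma=\eta md/\rho\le 1/n,\qquad G=XX^\top/d,$$
and let $W$ be the off-diagonal part of $G/\varepsilon$. Iteration $j$ has *time* $j\gamma$. Unless stated otherwise, times range over $\gamma\mathbb N$, including $0$. Define dual variables $\alpha_k$ and primal variables $\beta_k$ by
$$w_k=w_k^{(0)}+\frac{\rho}{md}X^\top\alpha_k,\qquad \beta_k=\frac m\rho Xw_k=\varepsilon g_k+G\alpha_k,\qquad g_k=\frac{Xw_k^{(0)}}{\omega\sqrt d}.$$
Given the data, the $g_k$ are independent $\mathcal N(0,G)$ vectors. With $H_k=W\alpha_k$,
$$\beta_{k,i}=G_{ii}\alpha_{k,i}+\varepsilon(g_{k,i}+H_{k,i}).\tag{1}$$

The pair $(k,i)$ is *active* if $\beta_{k,i}>0$. It is *aligned* if $s_ky_i>0$ and *opposed* otherwise. Let $r_i=\operatorname{sign}(y_i)(y_i-h_\Theta(x_i))$, and set $r_i=0$ for deleted examples. Then $\alpha_k(0)=0$ and
$$\alpha_{k,i}(u+\gamma)=\alpha_{k,i}(u)\pm\gamma\, r_i(u)\mathbf 1\{\beta_{k,i}(u)>0\},\tag{2}$$
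with the plus sign for aligned pairs. Tildes denote quantities in the run with $K$ deleted.

## 3 Implicit Bias of Randomly Initialized ReLU Models Under Gradient Descent

### 3.1 Gradient Descent Convergence

The optimization problem itself is benign.

**Theorem 1.** Under Assumptions 1 and 2, the following holds with probability at least $1-n^{-5}$. For every $K\subseteq[n]$, the largest residual on the retained examples after $j$ steps is at most $C(1-\eta md/32)^j$. The iterates converge to a limit $\Theta^{(\infty)}_{-K}$ that interpolates these examples, and $\|\Theta^{(\infty)}_{-K}\|_F\le C\|\Theta^\star\|_F$.

### 3.2 Instability of the High-dimensional Implicit Bias

Our main result concerns the choice of interpolator.

**Theorem 2.** Under Assumptions 1 and 2, fix $K\subseteq[n]$ with
$$n^{11/6}d^{-5/6}\le|K|\le\sqrt n.$$
With probability at least $1-n^{-5}$,
$$\big\|\Theta^{(\infty)}-\Theta^{(\infty)}_{-K}\big\|_F\ \ge\ c\rho\,\|\Theta^\star\|_F.\tag{3}$$
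On the same event, at every time $t=j\gamma$ with $C(|K|/n)^{3/10}\le t\le c$,
$$c\rho\, t^{8/3}\ \le\ \frac{\|\Theta^{(j)}-\Theta^{(j)}_{-K}\|_F}{\|\Theta^\star\|_F}\ \le\ C\rho\, t^2.\tag{4}$$
In particular, if $d\ge n^{11/5}$, then with probability at least $1-n^{-4}$ these conclusions hold simultaneously for all $n$ single-example deletions.

Theorems 1 and 2 are proved in Appendix C.

**Remark 1.** The bounds in (4) do not involve $|K|/n$. The size of the perturbation affects only the time from which they apply, and this time tends to zero as $n\to\infty$. For comparison, halving the loss takes time of order $1/\rho$. No exponential rate of separation that is bounded in $n$ could produce (4).

### 3.3 Consequences for Predictions and for Descriptions of the Limit

The two limits are not merely different parameterizations of one function.

**Theorem 3.** In the setting of Theorem 2, suppose also that $m\le d/4$. Let $h$ and $\tilde h$ be the two limiting predictors. With probability at least $1-2n^{-5}$, for a fresh input $x\sim\mathcal N(0,I_d)$,
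$$\mathbb E_x\big(h(x)-\tilde h(x)\big)^2\ \ge\ \frac{c\rho^6}{m}\,\mathbb E_x\,h(x)^2.$$

For constant $\rho$, logarithmic width and $d\ge n^{11/5}$, one example therefore has a relative mean-square effect of at least $c/\log n$ on the predictions.

Call a rule $\Phi$, mapping a training set and an initialization to weights, *stable* if deleting $K$ changes its output by $o(\|\Theta^\star\|_F)$ in probability. Every formula that is a small perturbation of a bounded example-by-example formula is stable. A stable rule may also use the entire Gram matrix, be data-dependent in any other way, and be expensive to compute.

**Corollary 1.** In the setting of Theorem 2, fix $\rho$ and let $\Phi$ be stable. With probability tending to one, on at least one of the two training sets, the GD limit is at distance at least $(c\rho/3)\|\Theta^\star\|_F$ from the output of $\Phi$.

This follows from (3) and the triangle inequality.

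## 4 Main Proof Ideas

Set $L=n^{1/25}$. The lemmas below hold on the high-probability events of Appendix A and are proved in Appendix B. The first shows that early activations are permanent.

**Lemma 1.** There is a constant $t_1\in(0,1]$ such that, with $T=t_1/\rho$, the following hold for every run and every retained example $i$.

- **(a)** $|r_i(u)|\le C(1-\gamma\rho/32)^{u/\gamma}$ and $\gamma\sum_u(r_i(u))_-\le y_{\min}T/4$.
- **(b)** For $u\le2T$, we have $r_i(u)\ge y_{\min}/2$ and $\big|r_i(u)-|y_i|\big|\le C(u+\varepsilon L)$. At these times, a step changes $\beta_{k,i}$ by at most $C\gamma$. If the pair is active, the change is at least $\gamma y_{\min}/8$, upward if it is aligned and downward if it is opposed.
- **(c)** An aligned pair that is active at some time $u\le T$ stays active forever.

Fix a neuron $k$ and suppress its index. Let $A$ and $I$ be the sets of aligned examples outside $K$ that are initially active and initially inactive, respectively. Let $\tau_i$ be the first activation time of an aligned retained example. Set $\tau_i=\infty$ if it never activates, and also for opposed or deleted examples. By (1), for $i\in I$,
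$$\tau_i\le u\iff -g_i<M_i(u),\qquad M_i(u):=\max_{u'\le u}H_i(u')\ge0.\tag{5}$$

We decompose the dual variable as
$$\alpha(u)=p(u)+e(u),\qquad p_i(u)=|y_i|(u-\tau_i)_+,$$
and measure the disagreement between runs by
$$\delta(u)=p(u)-\tilde p(u),\qquad \Delta(u)=\|\delta(u)\|.$$
Each coordinate of $\delta$ starts at zero and is monotone, with $|\delta_i(u)|=|y_i|\,|\tau_i\wedge u-\tilde\tau_i\wedge u|$.

Choose a multiple $\gamma'$ of $\gamma$ in $[1/n,2/n]$, and put $\mathbb T=\gamma'\mathbb N$ and $q=|K|$. Let $t_0$ be the largest element of $\mathbb T$ not exceeding $(y_{\min}^2q/4n)^{3/10}$. Then $n^{-3/10}\lesssim t_0\lesssim n^{-3/20}$. The hypothesis on $q$ gives, for $t\ge t_0$,
$$\varepsilon\lesssim t^2,\quad \gamma'\lesssim t^3,\quad L\sqrt{q/n}\lesssim t,\quad \varepsilon L=o(t_0),\quad L=o(nt^{19/6}).\tag{6}$$

**Lemma 2 (Error bounds).** For every neuron and every $t\in\mathbb T\cap[t_0,t_1]$:

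- **(a)** In either run, at most $Cnt$ elements of $I$ activate by time $t$.
- **(b)** In either run, $\max_{u\le t}\|e(u)\|+\big\|\max_{u\le t}|We(u)|\big\|\le Ct^2$.
- **(c)** $\Delta(t)\le Ct^2$.
- **(d)** With $\chi_i=\mathbf 1\{i\notin K\}\,\gamma\sum_{u<t}|r_i(u)-\tilde r_i(u)|$,
$$\|\chi\|+\max_{t_0\le u\le t}\|(e-\tilde e)(u)\|+\Big\|\max_{t_0\le u\le t}|W(e-\tilde e)(u)|\Big\|\le Ct^3.$$

**Lemma 3 (Amplification).** There is a constant $t_*\in(0,t_1/5]$ such that, for every neuron and every $t\in\mathbb T\cap[t_0,t_*]$,
$$\Delta(t)\ge t^{8/3}\quad\Longrightarrow\quad\Delta(5t)\ge(5t)^{8/3}.$$

**Proof sketch of Theorem 2.** By time $t$, a fraction of order $t$ of the examples has been newly activated. This changes the velocity of a typical $H_i$ by about $\sqrt t$. Hence $H_i$ turns around at a time of order $t$ for a fraction $\sqrt t$ of the examples. For these examples, the maxima in the two runs differ by about $\Delta$. If the threshold $-g_i$ lies between the maxima, the activation times differ by order $t$. This gives
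$$\Delta(5t)^2\gtrsim t^2\cdot\sqrt t\cdot\Delta(t),$$
so a disagreement much smaller than $t^{5/2}$ is amplified.

Interactions with other neurons have size $t^3$ by Lemma 2(d). Even if they concentrate on the turning examples, they cannot cancel a signal much larger than $t^{11/4}$. The exponent $8/3$ lies between $5/2$ and $11/4$. The deletion starts the induction at $t_0$, and Lemma 1 shows that the final weights retain the differences in activation times.

## 5 Discussion

High dimension ensures convergence and keeps the norm within a constant factor of the minimum. It does not make the selected interpolator a stable function of the training set. The instability requires neither stochastic gradients nor large steps.

The result has limits. It treats isotropic Gaussian inputs and a fixed output layer. The separation in (3) is proportional to $\rho$, so we do not obtain a constant relative effect at vanishing initialization. The constants are not optimized, and the proof gives no useful estimate at practical sample sizes. Averaged quantities such as the test risk may still concentrate. Natural next questions are the regime $d\asymp n$, training of both layers, and whether the true exponent in (4) is $5/2$.

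## References

- R. Bassily, V. Feldman, C. Guzmán, K. Talwar (2020). Stability of stochastic gradient descent on nonsmooth convex losses. *NeurIPS*.
- S. Boucheron, O. Bousquet, G. Lugosi (2005). Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics* 9.
- E. Boursier, L. Pillaud-Vivien, N. Flammarion (2022). Gradient flow dynamics of shallow ReLU networks for square loss and orthogonal inputs. *NeurIPS*.
- M. Christ, A. Kiselev (2001). Maximal functions associated to filtrations. *J. Funct. Anal.* 179.
- L. Dana, L. Pillaud-Vivien, F. Bach (2025). Convergence of shallow ReLU networks on weakly interacting data. arXiv:2502.16977.
- J. Frankle, G. K. Dziugaite, D. Roy, M. Carbin (2020). Linear mode connectivity and the lottery ticket hypothesis. *ICML*.
- C. G. Khatri (1967). On certain inequalities for normal distributions and their applications to simultaneous confidence bounds. *Ann. Math. Statist.* 38.
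- L. Kong, M. Tao (2020). Stochasticity of deterministic gradient descent: large learning rate for multiscale objective function. *NeurIPS*.
- D. Kwok, G. S. Altıntaş, C. Raffel, D. Rolnick (2025). The butterfly effect: neural network training trajectories are highly sensitive to initial conditions. *ICML*.
- K.-W. Lai, G. Wang, M. Tao, V. Muthukumar (2026). How does the ReLU activation affect the implicit bias of gradient descent on high-dimensional neural network regression? arXiv:2603.04895.
- E. N. Lorenz (1969). The predictability of a flow which possesses many scales of motion. *Tellus* 21.
- A. B. Nordmark (1991). Non-periodic motion caused by grazing incidence in an impact oscillator. *J. Sound Vib.* 145.
- D. Richards, I. Kuzborskij (2021). Stability & generalisation of gradient descent for shallow neural networks without the neural tangent kernel. *NeurIPS*.
- T. Sellke (1983). On the asymptotic distribution of the size of a stochastic epidemic. *J. Appl. Probab.* 20.
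- G. I. Shamir, D. Lin, L. Coviello (2020). Smooth activations and reproducibility in deep networks. arXiv preprint.
- Z. Šidák (1967). Rectangular confidence regions for the means of multivariate normal distributions. *JASA* 62.
- J. Town, E. Boursier, B. Lewis, M. Englert, R. Lazić (2026). Mildly overparameterized ReLU networks on orthogonal data: incremental learning and implicit bias. arXiv:2605.27097.
- G. Vardi, O. Shamir (2021). Implicit regularization in ReLU networks with the square loss. *COLT*.
- R. Vershynin (2018). *High-Dimensional Probability*. Cambridge University Press.

## Appendix A. Probabilistic Tools

Write $\mathbb G$ for standard Gaussian measure on $\mathbb R^d$. We use four standard facts.

- **(F1)** For $j\le N$, the singular values of an $N\times j$ standard Gaussian matrix lie within $\sqrt N\pm(\sqrt j+z)$ with probability at least $1-2e^{-cz^2}$ (Vershynin, 2018).
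- **(F2)** If one centered Gaussian process has increment variances at most those of another, then its expected maximum is also at most that of the other (Sudakov–Fernique; Vershynin, 2018).
- **(F3)** If $P$ is symmetric and convex and $S$ is a symmetric slab, then $\mathbb G(P\cap S)\ge\mathbb G(P)\mathbb G(S)$ (Khatri, 1967; Šidák, 1967). Also $\mathbb G(x_0+P)\ge e^{-\|x_0\|_2^2/2}\mathbb G(P)$, by symmetry and $\cosh\ge1$.
- **(F4)** Take $n'$ independent samples from a law $\nu$ and a class of sets with growth function $\mathcal S$. With probability at least $1-\vartheta$, every set $P$ in the class contains at least $n'\nu(P)/2-2\log(4\mathcal S(2n')/\vartheta)$ samples. This follows from the relative VC inequality (Boucheron et al., 2005, Theorem 5.1).

Let $\psi(x)=x\log(e/x)$ on $[0,1]$, with $\psi(0)=0$. It is increasing, concave and subadditive. If nonnegative $x_1,\dots,x_N$ have sum at most $x\le1$, then
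$$\sum_j\psi(x_j)\le\psi(x)+x\log N.\tag{7}$$

### A.1 Concentration of the Gram Matrix and the Initialization

Let $G'=X\Pi X^\top/d$, and let $W'$ be the off-diagonal part of $G'/\varepsilon$. With probability at least $1-n^{-6}$,
$$\|G-I\|_2+\|G'-I\|_2+\|W-W'\|_2\le C\varepsilon,\tag{8}$$
$$\|W_{R,B}\|_2^2\le C\big(\psi(|R|/n)+\psi(|B|/n)\big)\quad\text{for all }R,B\subseteq[n],\tag{9}$$
$$|g_{k,i}|\le L,\quad\|g_k\|\le C,\quad\text{each example has at least } m/8\text{ initially active aligned neurons}.\tag{10}$$

To see this, apply (F1) to the rows indexed by a set $S$, with $z^2=Cn\psi(|S|/n)$, and take a union bound over $S$. This gives $\|G_{S,S}-I\|_2\le C\varepsilon\sqrt{\psi(|S|/n)}$. Taking $S=R\cup B$ proves (9). Taking $S=[n]$, together with $\|G-G'\|_2=\|X(I-\Pi)\|_2^2/d\le C\varepsilon^2$, proves (8). Gaussian tail bounds and Hoeffding's inequality give (10).

By (9), $\varepsilon\|Wv\|_\infty\le\mu\|v\|_\infty$ for all $v$, where $\mu=C\varepsilon\sqrt n\le C/\sqrt{C_0}$. We can make $\mu$ as small as needed by increasing $C_0$.

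### A.2 A Maximal Inequality

**Lemma 4.** Assume (9). Let $v(u)$ be a finite sequence of vectors supported on $B$. Suppose $V_j$ bounds the initial absolute value plus the total variation of $v_j$. Then, for every $R\subseteq[n]$,
$$\frac1n\sum_{i\in R}\max_u(Wv(u))_i^2\le C\big(\psi(|R|/n)+\psi(|B|/n)\big)\|V\|^2.$$

*Proof.* Choosing an increment of $v_j$ with probability proportional to its size gives a representation $v_j(u)=\mathbb E[\xi_jV_j\mathbf 1\{U_j\le u\}]$ with $\xi_j\in\{0,\pm1\}$. By Jensen's inequality, it suffices to treat the initial segments of one vector $b$, with $|b_j|\le V_j$, in some ordering of its nonzero coordinates.

Partition $[0,1]$ into consecutive intervals with lengths proportional to $b_j^2$, and mark each midpoint. The block of level $0$ consists of all these coordinates. For $\ell\ge1$, a block of level $\ell$ consists of the coordinates marked in one half of a dyadic interval of length $2^{1-\ell}$ that contains at least two marks. The distance between the extreme marks in such an interval is at least half their total assigned length. Hence the restriction of $b$ to a block of level $\ell$ has squared norm at most $4\cdot2^{-\ell}\|b\|^2$.

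By repeated bisection, every initial segment is a disjoint union of blocks, at most one from each level. At level $\ell$, assign each row in $R$ to a block on which its sum has the largest absolute value. Applying (9) to each block and then (7) bounds the normalized sum of these squared maxima by
$$C(1+\ell)2^{-\ell}\big(\psi(|R|/n)+\psi(|B|/n)\big)\|b\|^2.$$
Take square roots and sum over $\ell$. ∎

### A.3 Counting Activations and Rows

The next two lemmas are stated for one neuron $k$. We prove them under the auxiliary law $\mathbb Q_k$ in which $g_k\sim\mathcal N(0,I_n)$ is independent of the data and the other neurons. The dynamics is still defined by (1) and (2).

Given data with $\|G-I\|_2\le C\varepsilon$, the likelihood ratio of the true law to $\mathbb Q_k$ has second moment
$$\det\big(I-(G-I)^2\big)^{-1/2}\le e^{Cn\varepsilon^2}\le2.$$
Both lemmas will fail with $\mathbb Q_k$-probability at most $Cn^2e^{-L}$. By Cauchy–Schwarz and a union bound, on (8) they hold for all neurons under the true law, except with probability $Cmne^{-L/2}\le n^{-6}$.

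**Lemma 5 (Activation counts).** Let superscripts $1$ and $2$ each denote either run, possibly the same one. For $u_1,u_2\in\mathbb T\cap[0,1]$, put
$$\mathsf N=\#\{i\in I:\tau_i^1>u_1,\ \tau_i^2\le u_2\}.$$
Simultaneously for all these choices,
$$\mathsf N\le2\sum_{i\in I}\big(1+M_i^2(u_2)\big)\big(M_i^2(u_2)-M_i^1(u_1)\big)_++2L.\tag{11}$$
Moreover, suppose $\kappa\in(0,1]$ and every $i$ in a set $R\subseteq I$ satisfies $\tau_i^1>u_1$ and $M_i^2(u_2)\ge M_i^1(u_1)+\kappa$. Then
$$\mathsf N\ge\kappa|R|/6-L.\tag{12}$$

*Proof.* Condition on the data, the other neurons' initializations, the signs of $g$, and its coordinates outside $I$. Let $\Lambda(x)=-\log\mathbb P(|\mathcal N(0,1)|>x)$. The usual Mills ratio bounds give $1/2\le\Lambda'(x)\le1+x$ for $x\ge0$. The variables $E_i=\Lambda(-g_i)$, $i\in I$, are independent unit exponentials.

An inactive pair contributes to neither the prediction nor the update. By (5), a run can therefore be generated by asking, at each time $u$, whether $E_i<\Lambda(M_i(u))$, and revealing $E_i$ only when the answer is yes. The queried levels depend only on earlier answers.

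Generate run 1 through time $u_1$, and then run 2 through time $u_2$. At every stage, the unrevealed variables exceed their known lower bounds by independent unit exponentials. The number revealed during the second stage is $\mathsf N$. The total length explored during that stage is
$$\mathsf S=\sum_{i\in I:\ \tau_i^1>u_1}\Big(E_i\wedge\Lambda(M_i^2(u_2))-\Lambda(M_i^1(u_1))\Big)_+.$$
For a unit exponential $E$, $\ell\ge0$ and $\lambda>0$,
$$\mathbb E\big[\lambda^{\mathbf 1\{E<\ell\}}e^{-(\lambda-1)(E\wedge\ell)}\big]=1.$$
Applying this identity to each query gives $\mathbb E[\lambda^{\mathsf N}e^{-(\lambda-1)\mathsf S}]=1$. Markov's inequality with $\lambda=2$ and $\lambda=1/2$ shows that
$$\mathsf N\le2\mathsf S+2L,\qquad\mathsf S\le2\mathsf N+2L,$$
except with probability $2e^{-L}$. Take a union bound over the $O(n^2)$ choices.

The upper bound on $\Lambda'$ now gives (11). Each $i\in R$ contributes either $1$ to $\mathsf N$ or at least $\kappa/2$ to $\mathsf S$. Thus $3\mathsf N+2L\ge\kappa|R|/2$, which gives (12). ∎

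Let $a=|y|\mathbf 1_A$ and $Z_x(v)=x^\top\Pi X^\top v/\sqrt{nd}$. If $v_i=0$, then $Z_{x_i}(v)=(W'v)_i$. On (8), the variance of $Z_x(v)$ under $\mathbb G$ lies between $\|v\|^2/2$ and $2\|v\|^2$.

**Lemma 6 (Row counts).** We have $|A|,|I|\ge n/10$. Moreover, the following holds simultaneously for all $J\subseteq[n]\setminus A$ and $N\ge1$. Let $P$ be an intersection of $N$ halfspaces $\{x:Z_x(v)\le\theta\}$, where each $v$ is a multiple of $a$ plus a vector supported on $J$. Then
$$\#\{i\in I\setminus J:x_i\in P\}\ge\tfrac12|I\setminus J|\,\mathbb G(P)-CN\big(n\psi(|J|/n)+L\big).$$

*Proof.* The first assertion follows from Hoeffding's inequality. Condition on $y$, $X(I-\Pi)$ and the signs of $g$, which fixes $A$ and $I$. For fixed $J$, condition also on the inputs indexed by $A\cup J$. By Assumption 1, the remaining vectors $\Pi x_i$ are independent with law $\mathcal N(0,\Pi)$.

The permitted halfspaces have VC dimension at most $|J|+2$. By Sauer's lemma, their $N$-fold intersections satisfy $\log\mathcal S(2n)\le CN(n\psi(|J|/n)+\log n)$. Apply (F4) with
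$$\vartheta=e^{-L}2^{-N}(n+1)^{-1}\binom n{|J|}^{-1},$$
and sum over $J$ and $N$. ∎

## Appendix B. Proofs of the Key Lemmas

All arguments in this appendix are deterministic on the events of Appendix A. Lemma 1 uses only (8)–(10).

### B.1 Proof of Lemma 1 (Early Activations Are Permanent)

Write $r^*=\|r\|_\infty$. By (1) and (2), one step changes $\beta_{k,i}$ by $\pm\gamma G_{ii}r_i\mathbf 1\{\beta_{k,i}>0\}$ plus a term of absolute value at most $\gamma\mu r^*$. The change in $\sigma(\beta_{k,i})$ is this total multiplied by a number in $[0,1]$. That number equals $1$ if the pair is active before and after the step. Since $h_\Theta(x_i)=\frac\rho m\sum_ks_k\sigma(\beta_{k,i})$, every retained example satisfies
$$\big|r_i(u+\gamma)-(1-\gamma\rho\nu_i)r_i(u)\big|\le\gamma\rho\mu\, r^*(u)\tag{13}$$
for some $\nu_i\in[0,2]$. By (10), $\nu_i\ge1/16$ as long as the initially active aligned pairs remain active.

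Initially $\big|r_i(0)-|y_i|\big|\le\rho\varepsilon L$. For $u\le2T$, (13) gives $r^*(u)\le C$, and then
$$\big|r_i(u)-|y_i|\big|\le C\rho(u+\varepsilon L).$$
Choose $t_1$ small, and then $\mu$ small. This proves (b). It also shows that an aligned pair active by time $T$ remains active through the last time not exceeding $2T$, when its primal variable is at least $y_{\min}T/10$.

Suppose all these pairs remain active through some time $u$. For all earlier steps, (13) gives
$$r^*(u'+\gamma)\le(1-\gamma\rho/32)\,r^*(u'),$$
$$(r_i(u'+\gamma))_-\le(1-\gamma\rho/16)(r_i(u'))_-+\gamma\rho\mu\, r^*(u').$$
Since $(r_i(0))_-=0$, summation yields
$$\gamma\sum_{u'\le u}r^*(u')\le C/\rho,\qquad\gamma\sum_{u'\le u}(r_i(u'))_-\le C\mu/\rho.$$
Through time $u+\gamma$, each of these primal variables can therefore lose at most $C\mu/\rho$ in total. For small $\mu$, this is less than $y_{\min}T/10$. Induction proves (c), and the displayed bounds prove (a). ∎

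### B.2 Proof of Lemma 2 (Error Bounds)

We use (6) throughout.

**Part (a).** Every coordinate of $\alpha$ has variation at most $Ct$ on $[0,t]$. By Lemma 4, the vector $H^*=\max_{u\le t}|H(u)|$ satisfies $\|H^*\|\le Ct$. Apply (11) to one run, with $u_1=0$ and $u_2=t$.

**Part (b).** For an aligned retained example, Lemma 1 gives
$$e_i(u)=\gamma\sum_{\tau_i\le u'<u}\big(r_i(u')-|y_i|\big).\tag{14}$$
Its variation on $[0,t]$ is at most $Ct^2$.

For an opposed retained example, $e_i=\alpha_i$ is nonincreasing on $[0,t]$. Put $o_i=\varepsilon(g_i)_+/G_{ii}$. The coordinate moves only when $-G_{ii}\alpha_i<\varepsilon(g_i+H_i)$, and then by at most $C\gamma$. Hence
$$0\le-\alpha_i(u)\le o_i+2\varepsilon H_i^*+C\gamma.$$
By Lemma 1(b), the pair is inactive at some time at most $C\varepsilon L+\gamma\le t_0$. From then through time $t$, we have $\beta_i\le C\gamma$. Together with (1) and $-\alpha_i\ge0$, this gives the matching lower bound, so
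$$|\alpha_i(u)+o_i|\le2\varepsilon H_i^*+C\gamma\qquad(t_0\le u\le t).\tag{15}$$
The variations of the opposed coordinates on $[0,t]$ thus form a vector of norm $O(\varepsilon+\gamma)=O(t^2)$. Lemma 4 proves (b).

**Part (c).** By Lemma 4, monotonicity of $\delta$, and (b),
$$Y:=\Big\|\max_{u\le t}|H(u)-\tilde H(u)|\Big\|\le C(\Delta(t)+t^2).$$
Fix $u\in\mathbb T\cap[0,t]$. By (11) and Cauchy–Schwarz, at most $C(nY+L)$ elements of $I$ have activated by time $u$ in exactly one run. Sum over this grid. Rounding costs at most $\gamma'$ for each example activated in either run, so (a) gives
$$\frac1n\sum_{i\in I}|\tau_i\wedge t-\tilde\tau_i\wedge t|\le Ct(Y+L/n+\gamma').$$
Each summand is at most $t$, and $\delta$ vanishes outside $I\cup K$. Therefore
$$\Delta(t)^2\le Ct^2(Y+L/n+\gamma'+q/n)\le Ct^2(\Delta(t)+t^2),$$
which proves (c).

**Part (d).** For $i\notin K$, we have $|r_i-\tilde r_i|\le m^{-1}\sum_l|\beta_{l,i}-\tilde\beta_{l,i}|$. Parts (b) and (c) hold for every neuron, so throughout $[0,t]$,
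$$\|\beta_l-\tilde\beta_l\|\le2\|\alpha_l-\tilde\alpha_l\|\le Ct^2.$$
Thus $\|\chi\|\le Ct^3$.

Let $V_i$ be $|(e-\tilde e)_i(t_0)|$ plus the variation of $(e-\tilde e)_i$ on $[t_0,t]$. For aligned examples, including those in $K$, (14) gives
$$V_i\le\chi_i+Ct|\delta_i(t)|.$$
For opposed examples, monotonicity and (15) give
$$V_i\le C\varepsilon(H_i^*+\tilde H_i^*)+C\gamma+C\varepsilon L\,\mathbf 1\{i\in K\}.$$
Hence $\|V\|\le C(t^3+\varepsilon t+\gamma+\varepsilon L\sqrt{q/n})\le Ct^3$. Lemma 4 completes the proof. ∎

### B.3 Proof of Lemma 3 (Amplification)

Put $\kappa=t^{8/3}$. Suppose, for a contradiction, that
$$\kappa\le\Delta(t)\le\Delta(5t)<(5t)^{8/3}<74\kappa.$$
Let $J$ consist of $K$ and the elements of $I$ that activate by time $5t$ in either run. Lemma 2(a) gives $|J|\le Cnt$. On $[0,5t]$, the path $\delta$ is supported on $J$, and
$$p(u)=ua+p_J(u),\qquad\|p_J(5t)\|\le Ct^{3/2},$$
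where $p_J$ is the restriction of $p$ to $J$.

**Step 1: Many examples activate during $(2t,3t]$.** By Lemma 6 with an empty support set, at least $cn$ elements of $I$ satisfy $(W'a)_i\ge1$. By Lemma 4, Lemma 2(b) and (8),
$$\Big\|\max_{u\le5t}|H(u)-uW'a|\Big\|\le Ct^{3/2}.$$
Discard $J$ and the $O(nt)$ rows on which this maximum exceeds $t/4$. For small $t$, at least $cn$ rows remain, and each has $M_i(3t)\ge M_i(2t)+t/2$. By (12), the set
$$J_0=\{i\in I:2t<\tau_i\le3t\}$$
has at least $cnt$ elements.

**Step 2: A direction that turns around and distinguishes the runs.** Choose $\varsigma\in\{\pm1\}$ so that $b=(\varsigma\delta(t))_+$ has norm at least $\kappa/\sqrt2$. Define
$$z=\frac{\mathbf 1_{J_0}}{\|\mathbf 1_{J_0}\|}+150\frac b{\|b\|}.$$
This vector is nonnegative and supported on $J$. Coordinatewise monotonicity of $\delta$ gives
$$\varsigma\langle z,\delta(u)\rangle\ge(150/\sqrt2-74)\kappa\ge\kappa\qquad(t\le u\le5t).\tag{16}$$

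As a function of real $u$, $F(u)=\langle z,p(u)\rangle$ is convex, with slopes in $[0,C\sqrt t]$. By Step 1, its right derivatives at $2t$ and $3t$ differ by at least $y_{\min}\|\mathbf 1_{J_0}\|\ge c\sqrt t$. Let $\zeta$ be their average, and put $\varphi(u)=\zeta u-F(u)$. This function increases at rate at least $c\sqrt t$ before $2t$ and decreases at such a rate after $3t$. Hence, for a constant $c_1>0$,
$$\max\{\varphi(2t),\varphi(3t)\}\ge\varphi(u)+c_1t^{3/2}\qquad\big(u\in[0,t]\cup[4t,5t]\big).\tag{17}$$
The vector $z^\sharp=\zeta a/\|a\|^2-z$ satisfies
$$\|z^\sharp\|\le C,\qquad\langle z^\sharp,p(u)\rangle=\varphi(u),\qquad\langle z^\sharp,\delta(u)\rangle=-\langle z,\delta(u)\rangle.$$

**Step 3: Many rows imitate this direction at finitely many times.** We will fix a large constant $\Gamma$ in Step 5. Constants without a subscript $\Gamma$ do not depend on it, and $t$ may be taken small in terms of it.

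For either path $v\in\{p_J,\delta\}$ and $u'\le u$, monotonicity gives
$$\|v(u)-v(u')\|^2\le\|v(u)\|^2-\|v(u')\|^2.\tag{18}$$
Let $N=\lceil t^{-1/4}\rceil$. Form a set $\mathcal U$ of at most $2N+2$ times by including, for both paths and $j=0,\dots,N$, the first time at which $\|v(u)\|^2\ge(j/N)\|v(5t)\|^2$. If $\bar u$ is the last element of $\mathcal U$ not exceeding $u\le5t$, then
$$\|v(u)-v(\bar u)\|^2\le\|v(5t)\|^2/N.\tag{19}$$

Let $P_0$ be the symmetric polyhedron defined by
$$|Z_x(a)|\le\sqrt t,\qquad|Z_x(v(u))|\le B_0\|v(5t)\|\quad\big(v\in\{p_J,\delta\},\ u\in\mathcal U\big).$$
By (18) and (F2), comparison with Brownian motion gives $\mathbb E_x\max_{u\in\mathcal U}|Z_x(v(u))|\le C\|v(5t)\|$. For a large constant $B_0$, the path constraints therefore hold with probability at least $1/2$. By (F3), $\mathbb G(P_0)\ge c\sqrt t$.

Now set
$$x_0=\Gamma\,\Pi X^\top(G')^{-1}z^\sharp/\sqrt{nd}.$$
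Then $Z_{x_0}(v)=\Gamma\langle z^\sharp,v\rangle$ for every $v$, and $\|x_0\|_2\le C\Gamma$. Again by (F3), $\mathbb G(x_0+P_0)\ge c_\Gamma\sqrt t$. This polyhedron is defined by $O(N)$ inequalities, so the error term in Lemma 6 is $O(nt^{3/4}\log(1/t))$. It follows that at least $c_\Gamma n\sqrt t$ indices $i\in I\setminus J$ satisfy $x_i\in x_0+P_0$.

**Step 4: Passing to the actual trajectories.** Discard three kinds of rows.

1. Rows with $|((W-W')v)_i|>t\|v\|$ for one of the $O(N)$ vectors defining $P_0$. By (8), their fraction is $O(N\varepsilon^2/t^2)=O(t^{7/4})$.

2. Rows with $|(W(v(u)-v(\bar u)))_i|>\|v(5t)\|$ for one of the two paths and some $u\le5t$. Let $f$ be their fraction for one path. Assign each such row to a cell of $\mathcal U$ in which the inequality occurs. Applying Lemma 4 in each cell, then (19) and (7), gives
$$f\le\frac CN\big(\psi(f)+f\log(2N+2)\big)+C\psi(|J|/n).$$
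If $f\ge t$, the first term is at most $f/2$ for small $t$. Hence $f=O(t\log(1/t))$.

3. Rows on which $|We|$ or $|W\tilde e|$ exceeds $t^{3/2}$ during $[0,5t]$, or $|W(e-\tilde e)|$ exceeds $\kappa$ during $[t,5t]$. By Lemma 2(b,d), their fraction is $O(t+t^6/\kappa^2)=O(t^{2/3})$.

All three fractions are $o(\sqrt t)$ as $t\to0$. Thus a set $R\subseteq I\setminus J$ of at least $c_\Gamma n\sqrt t$ rows from Step 3 remains.

For small $t$, (19) also gives $\Gamma|\langle z^\sharp,v(u)-v(\bar u)\rangle|\le\|v(5t)\|$, and we have $\Gamma|\langle z,\delta(u)\rangle|\le t^{3/2}$. Recall that $H=W(p+e)$ and $\tilde H=W(p-\delta+\tilde e)$. Combining these bounds with (16), we find a constant $B$, independent of $\Gamma$, such that every $i\in R$ satisfies
$$|H_i(u)-\Gamma\varphi(u)|\le Bt^{3/2},\qquad|\tilde H_i(u)-\Gamma\varphi(u)|\le Bt^{3/2}\qquad(0\le u\le5t),\tag{20}$$
$$\varsigma\big(\tilde H_i(u)-H_i(u)\big)\ge(\Gamma-B)\kappa\qquad(t\le u\le5t).\tag{21}$$

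**Step 5: New disagreements.** Fix $\Gamma>\max\{B+1,2B/c_1\}$. By (17) and (20), for $i\in R$, both $H_i$ and $\tilde H_i$ attain their maxima over $[0,5t]$ inside $(t,4t)$. If $\varsigma=1$, (21) gives
$$\tilde M_i(4t)\ge M_i(5t)+\kappa.$$
If $\varsigma=-1$, the same inequality holds with the runs exchanged. No element of $R$ has activated by time $5t$, so (12) applies. By (6), at least
$$\kappa|R|/6-L\ge cnt^{19/6}$$
examples activate by time $4t$ in one run and have not activated by time $5t$ in the other. Each has $|\delta_i(5t)|\ge y_{\min}t$. Hence
$$\Delta(5t)^2\ge ct^{31/6}.$$
For $t$ below a sufficiently small constant, this exceeds $(5t)^{16/3}$, a contradiction. ∎

## Appendix C. Proofs of the Theorems

### C.1 Proof of Theorem 1 (Convergence)

Lemma 1(a) gives the residual bound, since $\gamma\rho=\eta md$. By (2), every $\alpha_k$ converges, with $\|\alpha_k\|_\infty\le C/\rho$. Except with probability $me^{-cd}$, all initial weights have norm at most $2\omega\sqrt d$. Thus
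$$\|w_k^{(\infty)}\|_2\le\frac Cm\sqrt{\frac nd}=\frac{C\omega\sqrt d}\rho,\tag{22}$$
which gives the norm bound. The events used do not depend on $K$. ∎

### C.2 Proof of Theorem 2 (Instability)

By (8), at every time and in the limit,
$$\|\Theta-\tilde\Theta\|_F^2\asymp\rho^2\|\Theta^\star\|_F^2\cdot\frac1m\sum_k\|\alpha_k-\tilde\alpha_k\|^2.\tag{23}$$

**Step 1: Starting the cascade.** At least half the examples in $K$ share a label sign. Each neuron of that sign is initially active on at least half of these examples with probability at least $1/2$, by the symmetry $w\mapsto-w$. These events are independent given the data. Except with probability $e^{-m/16}$, there are therefore at least $m/8$ neurons that are aligned with and initially active on at least $q/4$ deleted examples. Call these neurons *seeded*.

For a seeded neuron,
$$\Delta(t_0)\ge y_{\min}t_0\sqrt{q/4n}\ge t_0^{8/3}.$$
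Lemma 3 gives $\Delta(t)\ge t^{8/3}$ at all times $t=5^jt_0\le t_*$. By monotonicity, $\Delta(t)\ge(t/5)^{8/3}$ throughout $[t_0,t_*]$.

Apply Lemma 2 at the first time in $\mathbb T$ that is at least $t$. Every neuron satisfies $\|\alpha(t)-\tilde\alpha(t)\|\le Ct^2$, and every seeded neuron satisfies
$$\|\alpha(t)-\tilde\alpha(t)\|\ge(t/5)^{8/3}-Ct^3.$$
Together with (23), these bounds prove (4).

**Step 2: The limit retains the activation times.** Let $t_2\le t_*$ be a small constant, and choose $t=5^jt_0\in(t_2/5,t_2]$. For $i\notin K$, Lemma 1(c) shows that all initially active aligned neurons have the same final dual coordinate,
$$\bar\alpha_i=\gamma\sum_ur_i(u).$$
For any aligned neuron $k$, define its deficit on example $i$ by
$$D_{k,i}=\bar\alpha_i-\alpha_{k,i}(\infty)=\gamma\sum_ur_i(u)\mathbf 1\{\beta_{k,i}(u)\le0\}.$$
We claim that
$$|D_{k,i}-\tilde D_{k,i}|\ge\tfrac12y_{\min}\,|\tau_i\wedge t-\tilde\tau_i\wedge t|-\chi_i.\tag{24}$$
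By symmetry, assume $\tau_i<\tilde\tau_i\wedge t$. Lemma 1(c) gives $D_{k,i}=\gamma\sum_{u<\tau_i}r_i(u)$. The terms of $\tilde D_{k,i}$ before $\tau_i$ differ from this sum by at most $\chi_i$.

If $\tilde\tau_i\le T$, the remaining terms sum to at least $\frac12y_{\min}(\tilde\tau_i-\tau_i)$, by Lemma 1(b,c). If $\tilde\tau_i>T$, Lemma 1(a,b) bounds their sum below by
$$\tfrac12y_{\min}(T-\tau_i)-\tfrac14y_{\min}T\ge\tfrac12y_{\min}(t-\tau_i),$$
because $t\le T/2$. This proves (24).

**Step 3: Conclusion.** Put $\mathcal D^2=m^{-1}\sum_k\|\alpha_k(\infty)-\tilde\alpha_k(\infty)\|^2$. Each $\bar\alpha_i$ is shared by at least $m/8$ neurons, the same ones in both runs. Hence the two vectors $\bar\alpha$, restricted to retained examples, differ by at most $\sqrt8\,\mathcal D$ in norm. Also, some seeded neuron has $\|\alpha_k(\infty)-\tilde\alpha_k(\infty)\|\le\sqrt8\,\mathcal D$.

Take norms in (24) for this neuron and use Lemma 2(d):
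$$2\sqrt8\,\mathcal D\ge c\big(t^{8/3}-y_{\max}t\sqrt{q/n}\big)-Ct^3.$$
For small $t_2$ and large $n$, the right side is at least a positive constant. Equation (23) proves (3).

The exceptional probabilities sum to at most $n^{-5}$. When $d\ge n^{11/5}$, every singleton is an admissible $K$, and a union bound gives the last assertion. ∎

### C.3 Proof of Theorem 3 (Predictions)

Let $w_k$ and $\tilde w_k$ be the limiting weights, and let $\theta_k$ and $\tilde\theta_k$ be their unit directions. Let $P$ project onto the orthogonal complement of the span of the training inputs. Training does not change these components, so
$$Pw_k=P\tilde w_k=Pw_k^{(0)}=:v_k.$$
By (F1) and $m\le d/4$, all singular values of $(v_1,\dots,v_m)$ are of order $\omega\sqrt d$, except with probability $2e^{-cd}$.

The degree-two Hermite component of $h-\tilde h$ is a nonzero universal multiple of $x^\top Qx-\operatorname{tr}Q$, where
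$$Q=\sum_ks_k\big(w_k\theta_k^\top-\tilde w_k\tilde\theta_k^\top\big).$$
Since $PQ=\sum_ks_kv_k(\theta_k-\tilde\theta_k)^\top$,
$$\mathbb E_x(h-\tilde h)^2\ge c\|Q\|_F^2\ge c\|PQ\|_F^2\ge c\,\omega^2d\sum_k\|\theta_k-\tilde\theta_k\|_2^2.$$

By (22), both $\|P\theta_k\|_2$ and $\|P\tilde\theta_k\|_2$ are at least $c\rho$. The identity $w_k=\|v_k\|_2\,\theta_k/\|P\theta_k\|_2$ and its counterpart for $\tilde w_k$ give
$$\|w_k-\tilde w_k\|_2\le C\rho^{-2}\omega\sqrt d\,\|\theta_k-\tilde\theta_k\|_2.$$
Therefore, by (3),
$$\mathbb E_x(h-\tilde h)^2\ge c\rho^4\big\|\Theta^{(\infty)}-\Theta^{(\infty)}_{-K}\big\|_F^2\ge c\rho^6\|\Theta^\star\|_F^2.$$
Finally, Cauchy–Schwarz and (22) give $\mathbb E_xh^2\le m\|\Theta^{(\infty)}\|_F^2\le Cm\|\Theta^\star\|_F^2$. ∎
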